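# A Gang of Bandits on a Noisy Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked bandit algorithms share feedback along the links of a social graph, and they degrade when the links are wrong. We ask how much of this loss is unavoidable. The $n$ users have $d$-dimensional parameters that are smooth on an arbitrary graph. The learner sees this graph only after every pair of users has been flipped independently with a known probability $p\le1/3$. Let $\kappa$ be the largest number of disjoint groups $Q$ whose effective conductance to the other groups is at most $\sqrt{(1+pn)|Q|}$ times a polylogarithmic factor. We give an algorithm, computationally inefficient and with one tuning parameter, whose expected regret over $T$ rounds is within a logarithmic factor of the noiseless minimax regret plus $\sqrt{d\kappa T}$. The second term cannot be improved in the worst case. For fixed $d\ge2$ and nearly constant parameters on a few well-connected communities, we obtain the minimax regret up to polylogarithmic factors in three regimes: as $p$ grows it rises, stays flat, and then jumps. The first regime is attained in polynomial time. Our main tool is to add further false links with complex weights, which makes all low-order moments of the noise vanish.

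## 1 Introduction

A recommender system can learn faster if it knows which users have similar tastes. The gang of bandits model of Cesa-Bianchi, Gentile and Zappella [6] captures this by placing a linear contextual bandit at each node of a social graph, with similar parameters at adjacent nodes. Their algorithm, GOB.Lin, spreads each observation through the graph Laplacian.

The same paper names unreliable links as one of two obstacles to using the method. Its authors XOR the adjacency matrix with a random matrix, find that performance suffers, and propose clustering as a remedy. The sensitivity also shows in their regret bound, which contains the roughness of the parameters on the observed graph. If pairs are flipped with probability $p$ and two large groups have different tastes, this roughness is of order at least $pn^2$. With one false link per user (and unit-norm contexts and $T\ge n$), the bound already fails to improve on the $\sqrt{nT}$ rate of independent bandits.

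In this work we show that far more noise can be tolerated, without any generative model for the true graph. About $pn|Q|$ flipped pairs touch a group $Q$ of users, and this count fluctuates by about $\sqrt{pn|Q|}$. For $p\ge 1/n$, the true connections of the group need only exceed the fluctuation, by a polylogarithmic factor. If at most $\kappa$ disjoint groups fail this test, a suitably tuned learner that knows $p\le 1/3$ has expected regret

$$O\big(\ln(nT)\big)\Big(\mathrm{Reg}^*(G)+\sqrt{d\kappa T}\Big).$$

Here $\mathrm{Reg}^*(G)$ is the minimax regret when the true graph $G$ is known. This learner is not computationally efficient. A matching lower bound holds in the minimax sense, over families of graphs with groups of a prescribed size.

The resulting picture is simple when $G$ consists of a few communities of internal conductance at least $\lambda$, the dimension $d\ge2$ is fixed, and parameters are nearly constant on communities. Up to polylogarithmic factors, the noise then costs as much as $pn^2/\lambda^2$ isolated users while $1\le pn\le\lambda$. The cost stays at $n/\lambda$ users until $pn$ is close to $\lambda^2$, although almost all observed links may by then be false. It then jumps to $n$ users. In the first regime we also give a polynomial-time algorithm.

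## 2 Related work

Laplacian-regularized bandits have been developed with Thompson sampling [26], other Laplacians [29], sharper multitask confidence intervals [22], and kernelized rewards [28]. An adversarial version, with bounds involving effective resistance, appears in [16]. These guarantees measure smoothness on the graph given to the algorithm, so they are charged for its false links. Online clustering of bandits [13] learns groups from the payoffs and pays for identifying each user. We know of no earlier minimax analysis of the noise model of [6].

Randomly corrupted graphs are well understood when the truth has low-rank structure, as in block models [1] and random dot-product graphs [27]. Other work estimates summary statistics of a noisy network [2], corrects solutions of noisy Laplacian systems [9], or studies active learning on adversarially corrupted graphs [4]. Our setting needs accuracy at every node of an arbitrary graph, whose relevant eigenvalues may lie far below the norm of the noise.

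Two ideas are close to our main tool. Stefanski [24] removes the bias caused by Gaussian measurement error by adding imaginary Gaussian noise. Chen, Cheng and Fan [7] use a Neumann series to show that asymmetric noise biases eigenvalues less than symmetric noise. We obtain a similar cancellation for sparse Bernoulli noise on a Laplacian.

We also borrow resistance sampling [23], greedy subspace selection [3], Gaussian range finding [15], random Fourier features [21], and the classical truncation argument for elliptic equations. The online part follows the reduction from bandits to regression [12], with the reweighted optimal design of [11]. The polynomial-time variant combines semidefinite relaxation in the style of [14] with the iterated matchings of [5].

## 3 Learning model

The users $V=\{1,\dots,n\}$ are the nodes of an unknown simple graph $G=(V,E)$, possibly disconnected, with Laplacian $L_G$. For a scalar or vector function $f$ on $V$, write
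$$\mathcal E_G(f)=\sum_{(v,w)\in E}\|f_v-f_w\|^2 .$$
User $v$ has an unknown vector $u_v\in\mathbb R^d$. We assume $\|u_v\|\le1$ and $\mathcal E_G(u)\le S^2$, where $S>0$.

After $G$ and $u$ are fixed, the status of each pair (edge or non-edge) is flipped independently with a known probability $p\le1/3$. The learner receives the resulting graph $\tilde G$.

In round $t=1,\dots,T$ the learner is shown a user $i_t$ and a finite subset $C_t$ of the unit ball. Both may depend on $\tilde G$ and on the past. It picks $\bar x_t\in C_t$ and observes a payoff $a_t\in[-1,1]$ with conditional mean $u_{i_t}^\top\bar x_t$. Its regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_{x\in C_t}u_{i_t}^\top x-u_{i_t}^\top\bar x_t\Big),$$
where the expectation includes the flips. We write $\mathrm{Reg}^*(G)$ for the minimax regret of a learner that knows $G$ and $S$, against worst-case parameters, users, contexts and payoffs. Throughout, $n,T\ge2$ and $J=2\lceil16\ln(nT)\rceil$. The notation $\tilde O$, $\tilde\Theta$ hides powers of $J$.

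The effective conductance $\mathsf C(Q,Q')$ between disjoint sets is the least $\mathcal E_G(f)$ over functions equal to $1$ on $Q$ and $0$ on $Q'$. Its reciprocal is the effective resistance $R$, which is a metric on nodes, infinite across components. Let $N(r)$ be the least number of closed resistance balls of radius $r$ that cover $V$. The noiseless difficulty at accuracy $\varepsilon$ is measured by
$$D(\varepsilon)=\min_{r\ge0}\big\{N(r)+rS^2/\varepsilon^2\big\}.$$

The effect of noise is measured by a second quantity. Put $\tau=C_0J^3\sqrt{1+pn}$, where $C_0$ is an absolute constant. The value $3\cdot10^5$ works, and we have not optimized it.

**Definition.** Disjoint nonempty sets $Q_1,\dots,Q_k\subseteq V$ form a *weak family* if
$$\mathsf C\Big(Q_j,\bigcup_{i\ne j}Q_i\Big)\le\tau\sqrt{|Q_j|}\qquad\text{for all }j.$$
We denote by $\kappa\ge1$ the largest size of a weak family in $G$.

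## 4 Algorithm and regret analysis

Our algorithm, GOB.Phase, first turns $\tilde G$ into a prior over *candidates*, which are maps $\theta$ from $V$ to the unit ball. It then runs exponential weights over the candidates. For a pair $e=\{v,w\}$, let $b_e=\mathbf e_v-\mathbf e_w$. Let $\Theta$ be an $\varepsilon$-net of the unit ball, contained in it, of size at most $(3/\varepsilon)^d$.

> **Figure 1: Building the prior.** Input: $\tilde G,p,T,\varepsilon$.
>
> 1. Keep each edge of $\tilde G$ with probability $1/J$, and give it weight $1$. Give every other pair weight $e^{2\pi\mathrm ij/J}$ with probability $p/(J-p)$ for each $j=1,\dots,J-1$, and weight $0$ otherwise. All pairs are treated independently. Set $\hat L=\sum_e\mathrm{weight}(e)\,b_eb_e^\top$.
> 2. Draw independent standard Gaussian vectors $X_1,\dots,X_{32(n+J)}\in\mathbb R^n$.
> 3. For each $A\subseteq V$ and each $k'$, let
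> $$\mathcal S(A,k')=\big\{f\in\mathbb C^n:\hat Lf\in\mathrm{span}(\{\mathbf e_a\}_{a\in A},X_1,\dots,X_{k'})\big\}.$$
> Fix a smallest $\frac1{32}$-net, in sup norm, of $\{f\in\mathcal S(A,k'):\|f\|_\infty\le2\}$.
> 4. The prior $\mu_1$ is the law of the following candidate.
>    - Draw $A,A'\subseteq V$, each by choosing a uniform size in $\{1,\dots,n\}$ and then a uniform set of that size. Draw $k'\le32(n+J)$ uniformly.
>    - Draw $f^1,\dots,f^J$ uniformly from the net of $\mathcal S(A,k')$. The *signature* of $v$ is $J^{-1/2}(f^1_v,\dots,f^J_v)$.
>    - Draw a uniform vector of $\Theta$ for each $a\in A'$. Give each user the vector of the member of $A'$ with the nearest signature.

The complex weights in Step 1 replace the obvious correction, which is to subtract $p$ from every adjacency entry. That correction removes only the mean of the noise. Inverting a Laplacian involves higher powers of the noise as well, and these remain biased. After Step 1, a false link carries a uniformly random $J$-th root of unity, so its first $J-1$ moments vanish. The learner achieves this without knowing which links are false.

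> **Figure 2: Playing with a prior.** Input: $\mu_1$ and $\gamma=J\varepsilon$. For $t=1,\dots,T$:
>
> 1. Set $w_t=\sum_\theta\mu_t(\theta)\theta_{i_t}$. For $x\in C_t$, set $\mathrm{gap}(x)=\max_{x'\in C_t}w_t^\top(x'-x)$ and $s(x)=1+\mathrm{gap}(x)/\gamma$.
> 2. Find a distribution $q$ on $C_t$ such that, for all $x\in C_t$,
> $$\frac{xx^\top}{s(x)}\preceq d\sum_{x'}q(x')\frac{x'x'^\top}{s(x')}.$$
> 3. Draw $\bar x_t$, giving each $x$ probability $q(x)/s(x)$ and the remaining probability to a context of zero gap. Let $M_t$ be $d$ times the second-moment matrix of this draw.
> 4. Observe $a_t$. Set $B_t=M_t(I+M_t)^{-1}$ and $z_t=d\,a_t(I+M_t)^{-1}\bar x_t$.
> 5. With $\ell_t(w)=w^\top B_tw-2w^\top z_t$, update $\mu_{t+1}(\theta)\propto\mu_t(\theta)\exp\big(-\ell_t(\theta_{i_t})/(16d)\big)$.

The distribution in Step 2 exists by the Kiefer–Wolfowitz theorem [17]. The number of candidates is at least exponential in $n$, so GOB.Phase shows what is statistically possible and is not meant for practical use.

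### 4.1 Regret analysis

All proofs are in the appendix.

**Theorem 1.** *For every graph $G$, every $u$ as in Section 3, every $p\le1/3$ and every $\varepsilon\in[T^{-1/2},1]$, GOB.Phase satisfies*
$$\mathrm{Reg}=O(J)\left(\varepsilon T+\frac{d^2D(\varepsilon)+d\kappa}{\varepsilon}\right).$$
*Let $\varepsilon_0=\inf\{\varepsilon>0:d^2D(\varepsilon)\le\varepsilon^2T\}$. With the tuning $\varepsilon=\min\{1,\varepsilon_0+\sqrt{d\kappa/T}\}$,*
$$\mathrm{Reg}=O\big(\ln(nT)\big)\Big(\mathrm{Reg}^*(G)+\sqrt{d\kappa T}\Big).$$
*The implied constants are absolute.*

The scalar $\varepsilon$ is the only information about $G$ and $S$ that the algorithm uses. Overestimating it by some factor costs at most that factor in the bound.

The following estimates make $\kappa$ easier to use. Let $\mathcal G(m,\lambda)$ be the class of graphs on $V$ with $N(1/\lambda)\le m$. In such a graph every user is one of $m$ centers or has conductance at least $\lambda$ to one of them.

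**Proposition 2.** *On every graph, $\kappa$ is at most the number of eigenvalues of $L_G$ in $[0,2\tau]$. On $\mathcal G(m,\lambda)$ we have $\kappa\le m+4\tau^2n/\lambda^2$. If in addition $\lambda>4\tau$, then $\kappa\le m+4n/\lambda$.*

Two opposite cases illustrate the theorem. If all degrees are at most $\tau$, then $\kappa=n$ and the bound has the same dependence on $n$ as independent bandits. Suppose instead that $G$ has $m$ components, each with spectral gap above $2\tau$. Then $\kappa=m\le D(\varepsilon)$, and the noise costs only the logarithmic factor. Expanders of degree $\tilde O(\sqrt{1+pn})$ suffice for this, although each user has about $pn$ false links.

## 5 Sensitivity to graph noise

We now show that the second term of Theorem 1 is necessary. The hard graphs are built from cliques, like the synthetic data of [6]. Take $k$ cliques of size $s$, called *groups*. Split the remaining users as evenly as possible into $m$ cliques, called *hubs*. A *hub graph* joins each group to exactly one hub by $\ell$ edges.

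**Theorem 3.** *Let $k,s,\ell\ge1$ and $2\le m\le\min\{d,n/2\}$, with $ks\le n/2$ and $\ell^2\le pns/(128m)$. For every learner there are a hub graph and parameters $u$, constant on its $m$ components, together with users, contexts and payoffs, such that*
$$\mathrm{Reg}\ge\tfrac1{46}\min\big\{T,\sqrt{mkT}\big\}.$$

A learner given the true graph could run one linear bandit per component, with regret $\tilde O(d\sqrt{mT})$ whatever the value of $k$. If every clique other than a singleton has more than $2\tau$ nodes, Proposition 2 gives $\kappa\le k+m$. Taking $m=d$ and $k$ much larger than $d^2$ shows that $\sqrt{d\kappa T}$ is tight in all three parameters, up to the logarithmic factor. The condition on $\ell$ shows that, for fixed $d$, the threshold $\sqrt{pn|Q|}$ has the right dependence on the group size.

Together the two theorems give the following phase diagram.

**Theorem 4.** *Fix $d,m\ge2$. Let $\lambda$ be an integer with $1\le\lambda\le n/40$, and let $1/n\le p\le1/3$ and $S^2\le\lambda/T$. The minimax regret over $\mathcal G(m,\lambda)$ is $\tilde\Theta\big(\min\{T,\sqrt{(1+k_p)T}\}\big)$, where*
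$$k_p=\begin{cases}pn^2/\lambda^2&\text{if }pn\le\lambda,\\ n/\lambda&\text{if }pn\ge\lambda\text{ and }\lambda>4\tau,\\ n&\text{if }pn\ge6400\lambda^2.\end{cases}$$

The only values of $pn$ left out lie within a factor $O(J^6)$ of $\lambda^2$. The condition on $S$ makes the noiseless regret $\tilde\Theta(\sqrt T)$, so that $k_p$ reflects the noise alone.

The experiments of [6] perturb fewer edges than the true graph contains, which corresponds to the first regime. There the optimal rate can be attained efficiently by a form of hierarchical clustering.

**Theorem 5.** *There is an algorithm with inputs $\tilde G$, $p\le 1/3$, $T$, $r>0$ and $\varepsilon\in[T^{-1/2},1]$ such that, on every graph,*
$$\mathrm{Reg}=O(J^2)\left(\varepsilon T+\frac{d^2}{\varepsilon}\Big(N(r)+\frac{rS^2}{\varepsilon^2}+pn^2r^2\Big)\right).$$
*Its running time is polynomial in the input size, $T$, $\max_t|C_t|$ and $(3/\varepsilon)^d$. For fixed $d$ and $r=1/\lambda$, it attains the first rate of Theorem 4 in polynomial time.*

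It remains open whether the bound of Theorem 1 can be attained in polynomial time in all regimes, and what is lost when $\varepsilon$ must be tuned online.

## A Appendix

We use four standard facts.

**(F1) Harmonic extension [19].** Prescribe values $c_j$ on disjoint nonempty sets $Q_1,\dots,Q_k$. Let $h$ be the extension of least energy, set to zero on components that meet no $Q_j$. Then $h$ is linear in $c$, and $Lh$ vanishes outside the sets. On the other components its values are convex combinations of the $c_j$. Its energy is $\sum_{i<j}w_{ij}\|c_i-c_j\|^2$, where $w_{ij}\ge0$ and $\sum_{i\ne j}w_{ij}=\mathsf C(Q_j,\bigcup_{i\ne j}Q_i)$.

**(F2) A consequence of Foster's theorem [10, 19].** If the $Q_j$ are single nodes at pairwise resistance at least $r$, then $\sum_{i<j}w_{ij}\le(k-1)/r$.

**(F3) Matrix Chernoff bound [25].** Consider a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $\rho$, with mean $\mu I$. It dominates $\mu I/2$ except with probability $ne^{-\mu/(8\rho)}$.

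**(F4) Gaussian matrices [8].** For $k\le k'$, a standard Gaussian $k\times k'$ matrix has least singular value at least $\sqrt{k'}-\sqrt k-t$. A standard Gaussian vector in $\mathbb R^{k'}$ has norm at most $\sqrt{k'}+t$. Each statement fails with probability at most $e^{-t^2/2}$.

### A.1 Proof of Theorem 1

Set $\delta=1/32$ and $\eta=1/(2500J\sqrt{1+pn})$.

Let $H$ contain each edge of $G$ independently with probability $\pi_0=(1-2p)/(J-p)\ge1/(3J)$. Given $H$, let the variables $\zeta_e$, for pairs $e\notin H$, be independent. Each equals every $J$-th root of unity with probability $p/J$, and is zero otherwise. Since $\pi_0+(1-\pi_0)p/J=(1-p)/J$, comparing the law of each weight shows that we may write
$$\hat L=L_H+Z,\qquad Z=\sum_{e\notin H}\zeta_eb_eb_e^\top .$$

The first lemma controls the passage from $G$ to $H$.

**Lemma 6.** *There is a set $A_0$ with $|A_0|\le2\kappa$ such that, except with probability $ne^{-J}$,*
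$$\mathcal E_G(f)\le6J\,\mathcal E_H(f)\quad\text{for all }f\text{ vanishing on }A_0.\tag{1}$$

*Proof.* Let $r_0=1/(96J^2)$, and let $A_0$ be a maximal set with pairwise resistances above $r_0$. By (F2), at least half of its points have conductance at most $4/r_0\le\tau$ to the others. These points form a weak family, so $|A_0|\le2\kappa$.

If $f$ vanishes on $A_0$, maximality gives $f_v^2\le r_0\mathcal E_G(f)$ for all $v$. Hence $(b_e^\top f)^2\le4r_0\mathcal E_G(f)$. Apply (F3) on the space of such $f$, with inner product given by $\mathcal E_G$, taking $\rho=4r_0$ and $\mu=\pi_0$. ∎

Assume (1) from now on. Every component of $H$ then meets $A_0$, so $\dim\ker L_H\le2\kappa$. The next lemma explains the square root in the definition of $\kappa$.

**Lemma 7.** *There is a subspace $U\supseteq\ker L_H$ of dimension $O(J\kappa)$ such that every column $g_v$ of the pseudoinverse $L_H^+$ lies within Euclidean distance $\eta$ of $U$.*

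*Proof.* Start from $U=\ker L_H$. While some column is farther than $\eta$ from $U$, add the farthest one to $U$. Divide the steps into phases. A phase begins with largest distance $\rho>\eta$ and continues while the largest distance is at least $0.9\rho$. Nonzero Laplacian eigenvalues of an unweighted graph are at least $n^{-2}$, so initially $\rho\le n^2$ and there are $O(J)$ phases. It suffices to show that a phase has at most $3\kappa$ steps.

Let $z_1,z_2,\dots$ be the normalized residuals added in one phase. They are orthonormal, and orthogonal to the space $U$ at the start of the phase. Put $f_i=L_H^+z_i$, so that $L_Hf_i=z_i$ and $f_i(v)=g_v^\top z_i$. The greedy choice and Bessel's inequality give
$$\max_vf_i(v)\ge0.9\rho,\qquad\sum_if_i(v)^2\le\rho^2\quad\text{for all }v.$$
Since $2\cdot0.8^2>1$, the sets $\{f_i\ge0.8\rho\}$ are pairwise disjoint.

Let $\beta=\rho/(10J)$ and $t_j=0.8\rho+j\beta$ for $0\le j\le J$. The sets $\{f_i\ge t_j\}$ are nested and nonempty, and $2^J>n$. So for each $i$ there is $j<J$ such that $Q_i=\{f_i\ge t_{j+1}\}$ contains at least half of $\{f_i\ge t_j\}$. Let $\psi_i$ be $(f_i-t_j)/\beta$ clipped to $[0,1]$. Clipping is monotone and 1-Lipschitz, so
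$$\mathcal E_H(\psi_i)\le\frac{\psi_i^\top L_Hf_i}\beta=\frac{\psi_i^\top z_i}\beta\le\frac{\sqrt{2|Q_i|}}\beta\le\frac{15J}\eta\sqrt{|Q_i|}.$$

The $\psi_i$ have disjoint supports, so all but $2\kappa$ of them vanish on $A_0$. For those, (1) gives
$$\mathcal E_G(\psi_i)\le90J^2\eta^{-1}\sqrt{|Q_i|}\le\tau\sqrt{|Q_i|}.$$
Each $\psi_i$ is $1$ on $Q_i$ and $0$ on the other sets. The corresponding $Q_i$ therefore form a weak family, and there are at most $\kappa$ of them. ∎

The learner does not know $U$. The Gaussian vectors serve as a known substitute.

**Lemma 8.** *Let $k=\dim U$, $k'=16\max\{k,2J\}$ and $X=[X_1,\dots,X_{k'}]$. Except with probability $(n+1)e^{-J}$, there is a real matrix $\Gamma$, depending only on $H$ and $X$, such that:*

1. *every row of $\Gamma$ has norm at most $4\eta$;*
2. *the range of $I-L_H\Gamma$ lies in the column span of $X$;*
3. *$I-\Gamma L_H$ has rank at most $2k$.*

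*Proof.* Let the columns of $\Phi$ be an orthonormal basis of $U$, and put $r_v=(I-\Phi\Phi^\top)g_v$. Apply (F4) with $t=\sqrt{2J}$. With the stated probability, $\Phi^\top X$ has least singular value at least $\sqrt{k'}/2$, and $\|X^\top r_v\|\le\frac54\eta\sqrt{k'}$ for all $v$. Define
$$P=I-X(\Phi^\top X)^+\Phi^\top,\qquad\Gamma=L_H^+P.$$

Since $\Phi^\top P=0$, row $v$ of $\Gamma$ is $r_v^\top P$, whose norm is at most $\eta+\frac52\eta$. The range of $P$ is orthogonal to $\ker L_H$, so $L_H\Gamma=P$, which gives item 2. Finally,
$$I-\Gamma L_H=(I-L_H^+L_H)+L_H^+(I-P)L_H$$
is a sum of two matrices of rank at most $k$. ∎

The next lemma uses the complex weights.

**Lemma 9.** *Condition on $H$ and $X$ as above, and fix $J$ vectors in $\mathbb C^n$ of sup norm at most $1$. Except with probability $\frac12nJ(n+J)e^{-J}$, the matrix $I+\Gamma Z$ is invertible and each of these vectors $f$ satisfies*
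$$\|(I+\Gamma Z)^{-1}f-f\|_\infty\le\delta .$$

*Proof.* Fix $f$ with $\|f\|_\infty\le1$, a node $v$, and $1\le j\le J/2$. Let $Y=((\Gamma Z)^jf)_v$. Put $q=\lceil J/(2j)\rceil$ and $\nu=jq$, so that $J/2\le\nu<J$. Expanding over sequences $\vec e=(e_1,\dots,e_\nu)$ of pairs outside $H$,
$$Y^q=\sum_{\vec e}\zeta_{e_1}\cdots\zeta_{e_\nu}\,c(\vec e),\qquad|c(\vec e)|\le2^q\prod_{i=1}^\nu|\gamma_i^\top b_{e_i}|.$$
Here $\gamma_i$ is row $v$ of $\Gamma$ at the start of each of the $q$ factors, and $\gamma_i=\Gamma^\top b_{e_{i-1}}$ otherwise. Thus $\|\gamma_i\|\le8\eta$. The factor $2^q$ bounds the $q$ terms of the form $b_e^\top f$.

For $0\le a,b<J$, the moment $\mathbb E\,\zeta_e^a\bar\zeta_e^{\,b}$ is zero if $a\ne b$, and equals $p$ if $a=b\ge1$. So two sequences contribute to $\mathbb E|Y^q|^2$ only if one is a permutation of the other. Let $\#\vec e$ be the number of distinct pairs in $\vec e$. Using $|cc'|\le(|c|^2+|c'|^2)/2$, we get
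$$\mathbb E|Y|^{2q}\le\nu!\,4^q\sum_{\vec e}p^{\#\vec e}\prod_{i=1}^\nu(\gamma_i^\top b_{e_i})^2 .$$

Sum over $e_\nu$, then over $e_{\nu-1}$, and so on. At position $i$, pairs that have not appeared earlier contribute at most
$$p\sum_e(\gamma_i^\top b_e)^2\le pn\|\gamma_i\|^2.$$
Each of the fewer than $J$ earlier pairs contributes at most $2\|\gamma_i\|^2$. Therefore
$$\mathbb E|Y|^{2q}\le\big(256J\eta^2(pn+2J)\big)^\nu\le(512/2500^2)^\nu\le(40e)^{-2\nu}.$$
By Markov's inequality, $|Y|\le40^{-j}$ except with probability $e^{-2\nu}\le e^{-J}$.

Take a union bound over $v$, $j$, the $J$ given vectors, and the $n$ basis vectors. The basis vectors give $\|(\Gamma Z)^{J/2}\|_{\infty\to\infty}\le n40^{-J/2}\le10^{-3}$. Hence $I+\Gamma Z$ is invertible, and
$$(I+\Gamma Z)^{-1}f=\sum_{i\ge0}(-\Gamma Z)^{iJ/2}\sum_{0\le j<J/2}(-\Gamma Z)^jf .$$
This differs from $f$ by at most $\frac1{39}+\frac{40}{39}\cdot\frac1{999}\le\delta$ in sup norm. ∎

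Lemma 9 gives only constant accuracy. We obtain accuracy $\varepsilon$ by applying it to features that oscillate at scale $\varepsilon$.

**Lemma 10.** *With probability at least $1-1/T$, some candidate $\theta^*$ satisfies*
$$\max_v\|\theta^*_v-u_v\|\le3\varepsilon\qquad\text{and}\qquad\ln\frac1{\mu_1(\theta^*)}=O\big(J^2(\kappa+dD(\varepsilon))\big).$$

*Proof.* *Features.* For independent standard Gaussian vectors $\xi_1,\dots,\xi_J\in\mathbb R^d$, define the unit vectors
$$y_v=J^{-1/2}\big(e^{\mathrm i\,\xi_j^\top u_v/\varepsilon}\big)_{j\le J}.$$
The quantity $\|y_v-y_w\|^2$ is an average of $J$ independent variables in $[0,4]$, with mean $2-2\exp(-\|u_v-u_w\|^2/2\varepsilon^2)$. Consider the two properties
$$\mathcal E_G(y)\le2S^2/\varepsilon^2,\qquad\|u_v-u_w\|\ge2\varepsilon\ \Rightarrow\ \|y_v-y_w\|\ge1.\tag{2}$$
The first fails with probability at most $1/2$, by Markov's inequality. The second fails with probability at most $\binom n2e^{-J/16}<1/2$, by Hoeffding's inequality. Fix a choice of $y$ that satisfies (2) and depends only on $G$, $u$ and $\varepsilon$.

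*Interpolation.* Let $F$ be a graph and $A$ a set with $R_F(v,A)\le r$ for all $v\notin A$. Let $h$ be the harmonic extension of $y|_A$ in $F$. Whenever $\|y_v-h_v\|>\delta$ for some $v$, add $v$ to $A$.

This changes $h$ by $(y_v-h_v)\varphi$, where $\varphi$ is the harmonic extension of $1$ at $v$ and $0$ on the old set $A$. The change is orthogonal to $h$ in the energy inner product, so the energy of $h$ grows by at least $\delta^2/r$. That energy never exceeds $\mathcal E_F(y)$. The process therefore stops after at most $r\mathcal E_F(y)/\delta^2$ additions.

Let $r$ attain the minimum in $D=D(\varepsilon)$. First run the process in $G$, starting from an $r$-cover of size $N(r)$. It yields a set $A'$ of size $O(D)$. Writing $h_v=\sum_{a\in A'}\alpha_ay_a$ as a convex combination, we have
$$\sum_a\alpha_a\|y_v-y_a\|^2=2\,\mathrm{Re}\langle y_v,y_v-h_v\rangle\le2\delta.$$
So every $v$ has some $a\in A'$ with $\|y_v-y_a\|\le1/4$.

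Next run the process in $H$, starting from $A'\cup A_0$. By (1), resistances to this set in $H$ are at most $6Jr$. Also $\mathcal E_H(y)\le\mathcal E_G(y)$. We obtain a set $A$ of size $O(\kappa+JD)$ and a function $h=J^{-1/2}(h^1,\dots,h^J)$ with $\|h_v-y_v\|\le\delta$ for all $v$. Each $h^j$ has sup norm at most $1$, and $L_Hh^j$ is supported on $A$. None of these objects depends on $Z$.

*Passing to the noisy graph.* Apply Lemma 9 to $h^1,\dots,h^J$, and put $\hat h^j=(I+\Gamma Z)^{-1}h^j$. Then $\|\hat h^j-h^j\|_\infty\le\delta$. Applying $L_H$ to $h^j=\hat h^j+\Gamma Z\hat h^j$ gives
$$\hat L\hat h^j=L_Hh^j+(I-L_H\Gamma)Z\hat h^j .$$
By Lemma 8, $\hat h^j\in\mathcal S(A,k')$.

If $\hat Lf=0$, then $(I+\Gamma Z)f=(I-\Gamma L_H)f$. Hence $\dim\ker\hat L\le2k$, and
$$\dim\mathcal S(A,k')\le|A|+k'+2k=O(J(\kappa+D)).$$
By the volume bound, the net of this space has at most $129^{2\dim\mathcal S(A,k')}$ elements.

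*The candidate.* Choose net elements $f^j$ within $\delta$ of $\hat h^j$. The signature of each $v$ is then within $3\delta$ of $y_v$. So the member $a\in A'$ with the nearest signature satisfies
$$\|y_v-y_a\|\le\tfrac14+12\delta<1.$$
By (2), $\|u_v-u_a\|<2\varepsilon$. Giving each $a\in A'$ the point of $\Theta$ nearest to $u_a$ produces the required $\theta^*$.

The negative logarithm of the prior probability of these choices is
$$O\Big((|A|+|A'|)\ln n+\ln(n+J)+J\dim\mathcal S(A,k')+d|A'|\ln\tfrac3\varepsilon\Big)=O\big(J^2(\kappa+dD)\big).$$
The failure probabilities in Lemmas 6, 8 and 9 sum to at most $n^2J^2e^{-J}\le1/T$. ∎

**Lemma 11.** *Fix a prior $\mu_1$ and a candidate with $\max_v\|\theta^*_v-u_v\|\le\varepsilon'$. The procedure of Figure 2 has regret at most*
$$4\gamma T+\frac{64d\ln(1/\mu_1(\theta^*))+4\varepsilon'^2T}\gamma .$$

*Proof.* Fix a round, drop the index $t$, and write $u=u_{i_t}$ and $\|\phi\|_B^2=\phi^\top B\phi$. By construction, $\mathbb E\,\mathrm{gap}(\bar x)\le\gamma$ and $xx^\top\preceq s(x)M$ for all $x\in C_t$. Both $B^2$ and $M(I+M)^{-2}$ are dominated by $B$. Splitting any vector as $\phi=(I+M)^{-1}\phi+B\phi$ therefore gives
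$$|\phi^\top x|\le2\sqrt{s(x)}\,\|\phi\|_B\le\gamma+\mathrm{gap}(x)+\|\phi\|_B^2/\gamma .$$
Take $\phi=u-w$, and let $x^*$ be an optimal context. The expected regret of the round is
$$\mathbb E\,\mathrm{gap}(\bar x)-\mathrm{gap}(x^*)+\phi^\top x^*-\mathbb E\,\phi^\top\bar x\le4\gamma+2\|w-u\|_B^2/\gamma.\tag{3}$$

Next, $\mathbb Ez=Bu$, $\mathbb Ezz^\top\preceq dB$ and $\|z\|\le d$. For a candidate $\theta$, put $\omega_\theta=\|\theta_{i_t}-u\|_B^2\le4$ and
$$\Lambda_\theta=\ell(\theta_{i_t})-\ell(u)=\omega_\theta-2(\theta_{i_t}-u)^\top(z-Bu).$$
Then $\mathbb E\Lambda_\theta=\omega_\theta$, $\mathbb E\Lambda_\theta^2\le8d\omega_\theta$ and $|\Lambda_\theta|\le5d$. Let $\alpha=1/(16d)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$, followed by convexity, gives
$$\mathbb E\ln\sum_\theta\mu_t(\theta)e^{-\alpha\Lambda_\theta}\le-\frac\alpha2\sum_\theta\mu_t(\theta)\omega_\theta\le-\frac\alpha2\|w-u\|_B^2 .$$
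Summed over rounds, the logarithms telescope to at least $\ln\mu_1(\theta^*)-\alpha\sum_t\Lambda_{\theta^*}$. Since $\omega_{\theta^*}\le\varepsilon'^2$,
$$\mathbb E\sum_t\|w_t-u_{i_t}\|_{B_t}^2\le32d\ln\frac1{\mu_1(\theta^*)}+2\varepsilon'^2T.$$
Combining this with (3) proves the lemma. ∎

Apply Lemma 11 conditionally on the prior, with $\gamma=J\varepsilon$ and the candidate of Lemma 10. The failure event adds at most $2$ to the regret. This proves the first claim of Theorem 1.

With the stated tuning, the regret is $O(J\varepsilon T)$. For $\varepsilon<1$ this follows from the first claim, and for $\varepsilon=1$ it is trivial. The second claim thus follows from the next lemma.

**Lemma 12.** $\mathrm{Reg}^*(G)\ge T\min\{1,\varepsilon_0\}/24$.

*Proof.* Take $0<\varepsilon<\min\{1,\varepsilon_0\}$. Put $x=\varepsilon^2T/d^2$ and $r=x\varepsilon^2/(2S^2)$. Since $D(\varepsilon)>x$, we have $N(r)>x/2$. So there are $k=\lceil x/2\rceil\le T$ users at pairwise resistance above $r$.

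Give these users independent uniform vectors in $\{\pm\Delta/\sqrt d\}^d$, where $\Delta=\varepsilon/6$. Extend harmonically to the other users. By (F1) and (F2), all norms are at most $1$ and the energy is at most $4\Delta^2(k-1)/r\le S^2$.

Serve each of the $k$ users for $M=\lfloor T/k\rfloor\le2d^2/\varepsilon^2$ rounds, with contexts $\{\pm1/\sqrt d\}^d$ and payoffs $\pm1$. Use $C_t=\{0\}$ in the remaining rounds. We follow the usual hypercube argument [18]. Flipping one sign of one user changes the law of the history by a relative entropy of at most $M(2\Delta/d)^2/(1-\Delta^2)\le1/2$. By Pinsker's inequality, each sign of each chosen context is wrong with probability at least $1/4$. A wrong sign costs $2\Delta/d$. The regret is therefore at least $kM\Delta/2\ge\varepsilon T/24$. ∎

### A.2 Proof of Proposition 2

Let $Q_1,\dots,Q_\kappa$ be a weak family. By (F1), the harmonic extensions $h$ of scalars $c_j$ form a space of dimension $\kappa$, on which
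$$\mathcal E_G(h)\le2\sum_jc_j^2\,\tau\sqrt{|Q_j|}\le2\tau\|h\|^2 .$$
The first claim follows from the Courant–Fischer theorem.

Now let $G\in\mathcal G(m,\lambda)$. Pick one user in each $Q_j$, and assign it to a center within resistance $1/\lambda$. All but $m$ of these users share their center with another. Their sets then have conductance at least $\lambda/2$ to the other sets, which forces $|Q_j|\ge\lambda^2/(4\tau^2)$. This gives the second claim.

Every node other than a center has degree at least $\lambda$. Restrict the normalized adjacency matrix, with entries $(\deg v\deg w)^{-1/2}$ on edges, to these nodes. Its squared Frobenius norm is at most $n/\lambda$, so at most $4n/\lambda$ of its eigenvalues exceed $1/2$. Hence, on a subspace of codimension at most $m+4n/\lambda$,
$$\mathcal E_G(f)\ge\tfrac12\sum_v\deg(v)f_v^2\ge\tfrac\lambda2\|f\|^2.$$
When $\lambda>4\tau$, the first claim now gives the third. ∎

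### A.3 Proof of Theorem 3

Let $k_0=\min\{k,T\}$, $M=\lfloor T/k_0\rfloor$ and $\Delta=\min\{1/2,\sqrt{m/(32M)}\}$. Independently for each group, choose a uniform hub $\sigma$ and a uniform set of $\ell$ edges between the group and that hub. Give the component of hub $\sigma$ the vector $\Delta\mathbf e_\sigma$. Serve $k_0$ of the groups for $M$ rounds each, with contexts $\{\mathbf e_1,\dots,\mathbf e_m\}$ and payoffs $\pm1$. Use $C_t=\{0\}$ in the remaining rounds.

Fix a served group and condition on the choices for the other groups. We compare three laws of $\tilde G$ and the history:

- $P_\sigma$ is the true law, given that the group is attached to hub $\sigma$;
- $P'_\sigma$ keeps the group's vector $\Delta\mathbf e_\sigma$ but removes its links;
- $P_0$ also replaces the group's vector by zero.

There are $W\ge sn/(4m)$ pairs between the group and hub $\sigma$. Let $F,F'$ be independent uniform $\ell$-subsets of them. The likelihood ratio of $P_\sigma$ to $P'_\sigma$ depends only on $\tilde G$. Its second moment under $P'_\sigma$ is
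$$\mathbb E\Big(\frac{(1-p)^2}p+\frac{p^2}{1-p}\Big)^{|F\cap F'|}\le\mathbb E\sum_{I\subseteq F\cap F'}p^{-|I|}\le\Big(1+\frac\ell{pW}\Big)^\ell\le e^{1/32}.$$
So the relative entropy is at most $1/32$, and $\mathrm{TV}(P_\sigma,P'_\sigma)\le1/8$.

Let $T_\sigma$ count the rounds in which this group is given $\mathbf e_\sigma$. Then $\mathrm{KL}(P_0\|P'_\sigma)\le\Delta^2\mathbb E_0T_\sigma$. By Pinsker's and Jensen's inequalities, the average over $\sigma$ of $\mathrm{TV}(P_0,P'_\sigma)$ is at most $\Delta\sqrt{M/(2m)}\le1/8$. It follows that
$$\frac1m\sum_\sigma\mathbb E_\sigma T_\sigma\le M\Big(\frac1m+\frac14\Big)\le\frac{3M}4 .$$
Each served group thus contributes regret at least $\Delta M/4$. The total is at least $\Delta T/8\ge\frac1{46}\min\{T,\sqrt{mkT}\}$. Some instance in the support of our distribution attains this average. ∎

### A.4 Proof of Theorem 4

For the upper bound, note that $D(\varepsilon)\le m+1$ whenever $\varepsilon\ge T^{-1/2}$. Proposition 2 and the bound $\kappa\le n$ give $\kappa=\tilde O(1+k_p)$ in all three regimes. Apply Theorem 1 with $\varepsilon=\min\{1,\sqrt{(1+k_p)/T}\}$, which does not depend on the unknown graph.

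For the lower bound, use Theorem 3 with two hubs, $\ell=5\lambda$ and $k=\lfloor n/(2s)\rfloor$. In the first two regimes take
$$s=\big\lceil\max\{5\lambda,\ 6400\lambda^2/(pn)\}\big\rceil,$$
and in the third take $s=1$. The condition on $\ell$ holds, and $1+k=\Theta(1+k_p)$. If $k=0$, use instead the bound $\Omega(\sqrt T)$ of Lemma 12 on the complete graph.

It remains to check that these hub graphs lie in $\mathcal G(2,\lambda)$. Each hub has at least $n/8\ge5\lambda$ nodes. Choose one center per hub. In a clique of size $a$, one probability distribution can be routed to another by a flow of energy at most $2/a$. This handles the hub nodes. From a group node, spread a unit flow inside the group, send it evenly over the $5\lambda$ links, and collect it at the center. The first stage is unnecessary if $s=1$. The energy is at most
$$\frac2{5\lambda}+\frac1{5\lambda}+\frac2{5\lambda}=\frac1\lambda.$$
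By Thomson's principle [19], this bounds the resistance to the center. ∎

### A.5 Proof of Theorem 5

We use Figure 2 with a different prior. Define the unbiased estimate of energy
$$\hat{\mathcal E}(f)=\sum_{v<w}\frac{\mathbb 1[\{v,w\}\in\tilde G]-p}{1-2p}\,\|f_v-f_w\|^2 .$$
Let $\Xi$ be the supremum of $\frac12\mathcal E_G(y)-\hat{\mathcal E}(y)$ over all assignments $y$ of unit vectors to users.

*Step 1: a uniform bound on the noise.* We show that
$$\mathbb E\,\Xi=O(J)\big(\sqrt{pn^2N(r)}+pn^2r\big).\tag{4}$$
A quadratic form at $y$ equals its expectation at a Gaussian function $f$ whose covariance is the Gram matrix of $y$. Since $\mathbb E\|f\|_\infty^2=O(J)$, we lose only a factor $O(J)$ by taking the supremum over $f\in[-1,1]^V$ instead.

Let $z=\sum_e\sigma_eb_e$, where the sum is over flipped pairs and the $\sigma_e$ are independent uniform signs. We use symmetrization and then the contraction inequality [20]. The latter says that in $\mathbb E\sup_f\{\Psi(f)+\sum_e\sigma_e\varphi_e(b_e^\top f)\}$, replacing each $c$-Lipschitz function $\varphi_e(t)$ by $ct$ cannot decrease the value. As $t^2$ is 4-Lipschitz on $[-2,2]$ and $1/(1-2p)\le3$, the expected supremum is at most
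$$\mathbb E\sup_{f\in[-1,1]^V}\big\{24z^\top f-\tfrac12\mathcal E_G(f)\big\}.$$

Write $f=h+g$, where $h$ is the harmonic extension of $f$ from an $r$-cover $A$ of size $N(r)$. Then $\mathcal E_G(f)\ge\mathcal E_G(g)$. The function $h$ has norm at most $\sqrt n$ and lies in a fixed space of dimension $N(r)$. Since $\mathbb Ezz^\top\preceq pnI$, it contributes at most $24\sqrt{pn^2N(r)}$.

Let $L_A$ be the Laplacian with the rows and columns of $A$ removed. Maximizing over $g$ contributes at most $288\,pn\,\mathrm{tr}\,L_A^{-1}$. The diagonal entries of $L_A^{-1}$ are $R(v,A)\le r$. This proves (4).

*Step 2: choosing partners.* Let $P\subseteq V$ with $|P|\ge2$. All but $N(r)$ points of $P$ have conductance at least $1/(2r)$ to the rest of $P$. For such a point, bound the minimum below by the average under the weights of (F1). For any unit vectors $y$, this gives
$$\sum_{v\in P}\min_{w\in P\setminus\{v\}}\|y_v-y_w\|^2\le4N(r)+4r\,\mathcal E_G(y)\le4N(r)+8r\,\Xi+8r\,\hat{\mathcal E}(y).$$

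For a stochastic matrix $W$ on $P$ with zero diagonal, let $W(y)=\sum_{v,w}W_{vw}\|y_v-y_w\|^2$. The expression $W(y)-8r\hat{\mathcal E}(y)$ is affine in $W$ and in the Gram matrix of $y$. By the minimax theorem, its min-max value is at most $4N(r)+8r\Xi$. Semidefinite programming therefore finds, in polynomial time and from $\tilde G$, $p$ and $r$ alone, a matrix $W$ with
$$W(y)\le1+4N(r)+8r\,\Xi+8r\,\hat{\mathcal E}(y)\quad\text{for all unit }y.\tag{5}$$

*Step 3: building a forest.* Start from $P=V$ and repeat the following $J$ times, stopping if one point remains. Compute $W$. Each point tosses a fair coin and draws a partner from its row of $W$. A point with heads whose partner has tails becomes a child of that partner and leaves $P$.

Each point leaves with probability $1/4$. The result is a forest of depth at most $J$, with at most $1+n(3/4)^J\le2$ roots in expectation.

Call a forest edge $\{v,w\}$ *bad* if $\|u_v-u_w\|\ge2\varepsilon$, and let $b$ be the number of roots plus the number of bad edges. Apply (5) to the fixed $y$ of (2), for which $\mathbb E\hat{\mathcal E}(y)\le2S^2/\varepsilon^2$. Together with (4), this gives
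$$\mathbb E\,b=O(J^2)\big(N(r)+rS^2/\varepsilon^2+pn^2r^2\big).$$

*Step 4: the prior.* Each root draws a uniform vector from $\Theta$. Each child copies its parent with probability $1-1/n$, and otherwise draws afresh.

Consider the candidate that rounds $u$ at the roots and at the lower ends of bad edges, and copies elsewhere. It is within $(2J+1)\varepsilon$ of $u$ at every user. Its prior mass is at least $e^{-1}(n|\Theta|)^{-b}$. Lemma 11 with $\gamma=J\varepsilon$ now gives the regret bound.

The weights in Figure 2 factor over users. So $w_t$ can be computed by sum-product on the forest, in time polynomial in $n$ and $|\Theta|$. A design with $2d$ in place of $d$ can be found in polynomial time [18], and using it changes only the constant in (3). Finally, take $r=1/\lambda$ and $\varepsilon$ as in Section A.4 to obtain the first rate of Theorem 4. ∎
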